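# Fairness in Hindsight with Coupled Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who must treat each group at least as well as comparable groups were treated earlier can raise decisions but never lower them. Under this constraint, called fairness-in-hindsight, bandit learning is known to incur only $\tilde O(\sqrt T)$ regret if the cost is smooth, strongly convex and *separable* across groups. We determine what happens without separability. For $N\ge2$ groups and costs with condition number $\kappa$, sublinear regret is attainable if and only if $\kappa\le(\sqrt N+1)/(\sqrt N-1)$. The optimal high-probability regret is $\tilde\Theta(\sqrt T)$ below this threshold, $\tilde\Theta(T^{7/9})$ at it, and $\Theta(T)$ above it. Behind the threshold is a finite obstruction that we call a *deadlock*, defined for any convex set of admissible Hessians. A deadlock in the interior of the set forces linear regret. If there is no deadlock, our algorithm *Cautious Envelope Ascent* has regret $O(\sqrt T\log^2T)$. In particular, this rate holds for submodular costs at every condition number.

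## 1. Introduction

Decisions about people are hard to take back. Gupta and Kamble (2021) captured this in *fairness-in-hindsight* (FH): nobody may be treated much worse than a similar individual was treated before. They showed that a principal can still learn by exploring cautiously. She starts with low decisions and raises them only when the evidence supports it.

Salem et al. (2025) carried this idea to stochastic convex optimization with bandit feedback. There, $N$ groups receive decisions that must be non-decreasing in time and fair across groups. Their algorithm has regret $\tilde O(\sqrt T)$, which suggests that irreversibility is almost free. Their guarantee, however, requires that each group's cost depend on its own decision alone. This fails as soon as groups share a budget or customers substitute between products. To our knowledge, it has remained open whether sublinear regret is possible for such coupled costs, even with two groups. The following example shows what can go wrong.

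**Example 1.** *A lender sets credit limits for two groups, starting from $(0,0)$. Ideally each group would receive $12$, but there is a penalty once a shared risk budget is exceeded. The lender does not know which group is riskier, so the cost is one of*
$$f_1(x)=\tfrac12|x-(12,12)|^2+(2x_1+x_2-3)_+^2,\qquad f_2(x)=\tfrac12|x-(12,12)|^2+(x_1+2x_2-3)_+^2 .$$
*The minimizers are $(0,6)$ and $(6,0)$, and the two costs agree on $[0,1]^2$. To tell them apart, the lender must raise some limit above $1$. Under one of the two costs, that is a permanent mistake.*

Our main contribution is to locate exactly where this difficulty begins. Let
$$\kappa_N=\frac{\sqrt N+1}{\sqrt N-1},$$
so that $\kappa_2\approx5.83$, $\kappa_4=3$ and $\kappa_9=2$. For the class of all smooth, strongly convex costs with condition number $\kappa$, Theorem 2 gives the following minimax rates.

| | $\kappa<\kappa_N$ | $\kappa=\kappa_N$ | $\kappa>\kappa_N$ |
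|---|---|---|---|
| With probability $1-1/T$ | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(T^{7/9})$ | $\Theta(T)$ |
| In expectation | $\tilde\Theta(\sqrt T)$ | $\tilde\Omega(T^{8/11})$ and $\tilde O(T^{7/9})$ | $\Theta(T)$ |

The threshold does not depend on how much disparity between groups is tolerated. The only exponent that we do not determine is that of expected regret at the single value $\kappa=\kappa_N$.

The positive results come from a multivariate form of caution. Our algorithm, *Cautious Envelope Ascent* (CEA), collects all fair optima that are consistent with a gradient estimate and moves to their coordinate-wise infimum. This lower envelope is itself fair, and it does not overshoot the true optimum.

**Example 2.** *Suppose that the lender of Example 1 measures the same gradient $(-12,-12)$ at the origin, but knows that all Hessian eigenvalues lie in $[1,3]$. The optimum then lies in the disc with center $(8,8)$ and radius $4\sqrt2$. She can safely raise both limits to $8-4\sqrt2\approx2.34$ and measure again.*

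The envelope fails to advance only if, for every group, some plausible optimum leaves that group where it is. We call this a *deadlock*, and we show that it is essentially the only obstacle to learning (Proposition 2 and Theorem 1). Submodular costs never produce one, so they admit $\tilde O(\sqrt T)$ regret at every condition number.

Section 2 discusses applications and assumptions, and Section 3 reviews earlier work. Section 4 sets up the model and studies deadlocks. Section 5 contains the regret bounds, and Section 6 lists the remaining questions.

## 2. Motivation and Discussion

Coupling arises in most settings where FH is of interest, and its sign matters.

1. **Shared resources.** A convex penalty on total spending or total risk makes generosity to one group raise the marginal cost of generosity to another. Our hard instances above the threshold consist of a separable quadratic and one such penalty.
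2. **Markdown pricing.** Let the decisions be discounts on $N$ products. A standard model of substitutes has revenue supermodular in prices (Topkis, 1998), so the cost is submodular. For smooth, strongly concave revenue of this kind, we obtain $\tilde O(\sqrt T)$ regret with no price increases and no parametric demand model.

**The issue of prior knowledge.** We assume that the principal knows a set containing the Hessians of the cost. Example 1 shows that some such knowledge is needed. We also assume that the status quo is conservative, meaning that it lies below the fair optimum. Otherwise no FH policy could reach that optimum. We make no assumption about which fairness constraints bind at the optimum, and the principal observes only the total cost.

## 3. Related Literature

Two papers are closest to ours. Gupta and Kamble (2021) introduced FH as a temporal version of individual fairness (Dwork et al., 2012) and studied a finite set of utility models. We use three of their ideas. The first is cautious exploration from below. The second is their observation that the tightest lower bound implied by past decisions is itself a fair decision rule, which Lemma 1(a) adapts. The third is their change-of-measure argument that a good policy cannot raise decisions ahead of its evidence. Their objective is additive over individuals, so coupling does not arise.

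Salem et al. (2025) introduced the version of the constraint with asymmetric slacks, under the name envy-freeness at the time of decision. They proved $\tilde O(\sqrt T)$ regret for separable smooth convex costs satisfying the Polyak–Łojasiewicz inequality, with each group's cost observed separately. Estimating gradients from increasing sample points, and passing to faces of the fair polyhedron, both appear in their algorithm. Our strong convexity assumption is more restrictive than their curvature assumption, but we need neither separability nor group-wise feedback.

For one decision variable, Chen (2021) and Jia et al. (2021) proved that the monotone minimax regret for Lipschitz unimodal rewards is $\tilde\Theta(T^{3/4})$. Section 5.4 follows their method of placing an alternative instance in each of many bands along the path. Jia et al. (2023) treat parametric demand for one product and move to the conservative end of a confidence interval. Our envelope step is a multivariate analogue. Without monotonicity, $\tilde O(\sqrt T)$ regret is attainable for general convex costs (Agarwal et al., 2011), and $\sqrt T$ is necessary even for quadratics (Shamir, 2013).

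We also use classical tools. Inequality (3) below restates the contraction property of projected gradient descent (Nesterov, 2004), and is closely related to Wielandt's angle inequality (see Lin and Sinnamon, 2012). The use of non-positive off-diagonal entries to approach a solution monotonically goes back at least to Chandrasekaran (1970).

## 4. Static and Dynamic Models

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the unit vectors, $\mathbf 1_S$ for the indicator vector of $S$, and $\mathbf 1$ for the all-ones vector. Inequalities and infima of vectors are coordinate-wise. Also, $a_\pm=\max(\pm a,0)$.

**The static model.** There are $N\ge2$ groups, and each prefers higher decisions. Given slacks $s_{ij}\in[0,\infty]$ with $s_{ii}=0$, the fair decisions form the polyhedron
$$P=\{x\in\mathbb R^N:\ x_i\ge x_j-s_{ij}\ \text{ for all } i,j\}.$$
Slacks proportional to a metric give individual fairness. Infinite slacks give $P=\mathbb R^N$.

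Let $\mathcal H$ be a compact convex set of symmetric matrices with eigenvalues in $[\alpha,\beta]$, where $\alpha>0$, and let $\kappa=\beta/\alpha$. A differentiable cost $f:\mathbb R^N\to\mathbb R$ has *curvature in $\mathcal H$* if for all $x,y$ there is $H\in\mathcal H$ with
$$\nabla f(y)-\nabla f(x)=H(y-x).$$
This holds whenever $\nabla f$ is Lipschitz and $\nabla^2f\in\mathcal H$ almost everywhere: mollify, average the Hessian along the segment, and use compactness. In particular, $\mathcal H_{\alpha,\beta}=\{H:\alpha I\preceq H\preceq\beta I\}$ gives exactly the $\alpha$-strongly convex, $\beta$-smooth costs. We write $x^*=x^*(f)$ for the minimizer of $f$ over $P$.

A *face* means a nonempty face of $P$, possibly $P$ itself. Given a face $F$, join $i$ and $j$ whenever constraint $(i,j)$ is tight on all of $F$. Let $S_1,\dots,S_d$ be the connected components of this graph. The vectors $\mathbf 1_{S_j}$ form an orthogonal basis of the linear space $V_F$ parallel to $F$. Let $\nabla_Ff$ denote the orthogonal projection of $\nabla f$ onto $V_F$.

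For $x\in F$, $g\in\mathbb R^N$ and $H\in\mathcal H$, define
$$Y_F(x,g,H)=\arg\min_{y\in F}\ \langle g,y-x\rangle+\tfrac12(y-x)^\top H(y-x).$$
For $y\in F$, the first-order condition reads
$$y=Y_F(x,g,H)\iff y\text{ minimizes }\langle g+H(y-x),\,\cdot\,\rangle\text{ over }F.\tag{1}$$
Comparing this minimizer with $x$ gives
$$\langle g,y-x\rangle\le-\alpha|y-x|^2,\qquad\text{hence}\qquad|y-x|\le|g|/\alpha.\tag{2}$$

**Lemma 1.** *Let $F$ be a face.*

*(a) We have $F+\mathbb R\mathbf 1=F$. If $C\subseteq F$ is nonempty and bounded below, then $\inf C\in F$.*

*(b) If $f$ has curvature in $\mathcal H$ and $x,x^*\in F$, then $x^*=Y_F(x,\nabla_Ff(x),H)$ for some $H\in\mathcal H$. Moreover,*
$$|x-x^*|\le\frac{|\nabla_Ff(x)|}{\alpha},\qquad \frac\alpha2|x-x^*|^2\le f(x)-f(x^*)\le\frac{|\nabla_Ff(x)|^2}{\alpha}.$$

*Proof.* The face $F$ is defined by inequalities of the form $y_i\ge y_j-s$ with $s\in\mathbb R$. These are preserved by shifts along $\mathbf 1$ and by infima, which proves (a).

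For (b), choose $H$ with $\nabla f(x^*)=\nabla f(x)+H(x^*-x)$. The point $x^*$ minimizes $\langle\nabla f(x^*),\cdot\rangle$ over $F$. Replacing $\nabla f(x)$ by $\nabla_Ff(x)$ changes this linear function by a constant on $F$, so (1) applies. The distance bound is then (2). The last two bounds follow from strong convexity and from $f(x)-f(x^*)\le\langle\nabla_Ff(x),x-x^*\rangle$. ∎

Thus the gradient at $x$ confines the optimum to the points $Y_P(x,\nabla f(x),H)$ with $H\in\mathcal H$. The next definition describes when this information justifies no increase at all.

**Definition 1 (Deadlock).** A *deadlock* of $(P,\mathcal H)$ consists of $x\in P$, $g\in\mathbb R^N$ and $H_1,\dots,H_N\in\mathcal H$ such that the points $y^i=Y_P(x,g,H_i)$ satisfy
$$y^i\ge x,\qquad y^i\ne x,\qquad y^i_i=x_i\qquad\text{for }i=1,\dots,N.$$

**Proposition 1.** *For every $P$, there is no deadlock if either (a) $\kappa<\kappa_N$, or (b) all matrices in $\mathcal H$ have non-positive off-diagonal entries.*

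*Proof.* (a) Let $\Pi$ be the Euclidean projection onto $P$, and put
$$\mu=\frac{\alpha+\beta}2,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad v=\Pi(x-g/\mu)-x,\qquad c=c(x,g)=\frac v{1-q^2}.$$
Let $u=Y_P(x,g,H)-x$. By (1), $x+u=\Pi\big(x-g/\mu+(I-H/\mu)u\big)$. Since $\Pi$ is non-expansive and $\|I-H/\mu\|\le q$, we have $|u-v|\le q|u|$. Squaring and completing the square gives, for every $\kappa$,
$$|Y_P(x,g,H)-x-c|\le q|c|.\tag{3}$$
The condition $\kappa<\kappa_N$ says that $q<1/\sqrt N$. If $c=0$, then $u=0$ for every $H$. Otherwise some $i$ has $|c_i|\ge|c|/\sqrt N>q|c|$, and then $u_i\neq0$ for every $H$. Neither case allows a deadlock.

(b) Suppose that a deadlock exists, and write $g(S)=\langle g,\mathbf 1_S\rangle$. Call a set $S$ *movable at $x$* if, for every constraint $(k,j)$ that is tight at $x$, $j\in S$ implies $k\in S$. Equivalently, $\mathbf 1_S$ is a feasible direction at $x$. Movable sets are closed under intersection. If $x+u\in P$, then every level set $\{j:u_j>\lambda\}$ is movable at $x$.

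For $u=y^1-x$, inequality (2) gives $\int_0^\infty g(\{j:u_j>\lambda\})\,d\lambda=\langle g,u\rangle<0$. So there is an inclusion-minimal movable set $S$ with $g(S)<0$.

Pick $i\in S$, and now let $u=y^i-x$ and $S'=\{j\in S:u_j=0\}$. The set $S\setminus S'$ is movable at $x$ and omits $i$. By minimality $g(S\setminus S')\ge0$, and so $g(S')<0$.

We claim that $S'$ is movable at $y^i$. If $(k,j)$ is tight at $y^i$ and $j\in S'$, then
$$x_k\le y^i_k=x_j-s_{kj}\le x_k.$$
Hence $u_k=0$ and $(k,j)$ is tight at $x$, which gives $k\in S'$.

Finally, $u\ge0$ vanishes on $S'$, so $\langle g+H_iu,\mathbf 1_{S'}\rangle\le g(S')<0$. This contradicts (1). ∎

**The dynamic model.** A status quo $x^0\in P$ is given, and the principal chooses decisions $x^1,\dots,x^T$.

**Definition 2 (Fairness-in-hindsight; Gupta and Kamble, 2021; Salem et al., 2025).** The decisions are *FH* if $x^t_i\ge x^{t'}_j-s_{ij}$ for all $i,j$ and all $0\le t'\le t\le T$.

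Equivalently, $x^0\le x^1\le\dots\le x^T$ and every $x^t$ lies in $P$.

## 5. Dynamic Model with Learning

Fix $R>0$. Let $\mathcal F$ be the class of costs $f$ with curvature in $\mathcal H$ such that $|\nabla f(x^0)|\le R$ and $x^*(f)\ge x^0$. The principal knows $\mathcal F$ and $T$, but not $f$. In period $t$ she observes $f(x^t)+\xi_t$, where the $\xi_t$ are independent standard normal variables. The upper bounds use only that the noise is conditionally sub-Gaussian.

A *policy* chooses $x^t$ from past observations, possibly at random, and must always be FH. Its regret is the random variable
$$\mathrm{Regret}(f)=\sum_{t=1}^T\big(f(x^t)-f(x^*)\big).$$
Let $\mathcal R_T$ be the infimum over policies of $\sup_{f\in\mathcal F}\mathbb E_f[\mathrm{Regret}(f)]$. Let $\mathcal R^{\mathrm{hp}}_T$ be the infimum of all $\rho$ such that some policy has $\mathbb P_f(\mathrm{Regret}(f)>\rho)\le1/T$ for every $f\in\mathcal F$. Both are $O(T)$, since the principal can repeat $x^0$. Throughout, $T$ is large, and constants may depend on $N,P,\mathcal H,x^0,R$ but not on $f$ or $T$.

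### 5.1. Learning with a deadlock

We first isolate the argument of Example 1.

**Lemma 2.** *Let $f_0,\dots,f_N\in\mathcal F$, $\bar x\in\mathbb R^N$ and $w>0$. Put $Z=\{x\in P: x\ge x^0,\ x_j<\bar x_j\text{ for all }j\}$. Suppose that all the $f_i$ agree on $Z$, that $|x-x^*(f_0)|\ge w$ on $Z$, and that $x^*_i(f_i)\le \bar x_i-w$ for $i\ge1$. Then for every policy there is an $i\in\{0,\dots,N\}$ with*
$$\mathbb P_{f_i}\big(\mathrm{Regret}(f_i)\ge\alpha w^2T/4\big)\ge1/(N+1).$$

*Proof.* Let $\tau$ be the first period with $x^\tau\notin Z$, and let $\tau=\infty$ if there is none. The decisions up to and including period $\tau$ have the same law under every $f_i$. The events $E_0=\{\tau>\lceil T/2\rceil\}$ and $E_i=\{\tau\le\lceil T/2\rceil,\ x^\tau_i\ge\bar x_i\}$, $i\ge1$, cover all outcomes. So some $E_i$ has probability at least $1/(N+1)$. On $E_i$, at least $T/2$ decisions are at distance at least $w$ from $x^*(f_i)$. For $i\ge1$, this is because coordinate $i$ cannot decrease. Now apply Lemma 1(b). ∎

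**Proposition 2.** *Suppose that $(x,g,H_1,\dots,H_N)$ is a deadlock, and that each $H_i$ lies in the interior of $\mathcal H$ in the space of symmetric matrices. If $x^0=x$ and $R\ge|g|$, then $\mathcal R_T$ and $\mathcal R_T^{\mathrm{hp}}$ are $\Theta(T)$.*

*Proof.* We hide the differences between the $H_i$ near $x$ with a standard logarithmic cutoff. Let $r=\frac12\min_i|y^i-x|$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $L\ge1$, let $\chi(u)=\phi(L^{-1}\log(r/|u|))$ with $\chi(0)=1$, and set
$$f_i(x+u)=\langle g,u\rangle+\tfrac12u^\top H_iu+\tfrac12\chi(u)\,u^\top(H_1-H_i)u .$$
We have $|\nabla\chi(u)|=O(1/(L|u|))$ and $\|\nabla^2\chi(u)\|=O(1/(L|u|^2))$. Hence $\nabla^2f_i=(1-\chi)H_i+\chi H_1+O(1/L)$ uniformly. The segment $[H_1,H_i]$ is a compact subset of the interior of $\mathcal H$, so $\nabla^2f_i\in\mathcal H$ for large $L$.

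Since $\chi=0$ near $u=y^i-x$, we have $x^*(f_i)=y^i$. Also $\nabla f_i(x)=g$, so $f_i\in\mathcal F$. All the $f_i$ agree for $|u|\le re^{-L}$. Apply Lemma 2 with $f_0=f_1$, $w=re^{-L}/\sqrt N$ and $\bar x=x+w\mathbf 1$. ∎

### 5.2. Learning without a deadlock

Let $D=R/\alpha$, $Q=x^0+[0,D]^N$ and $G=R+\beta\sqrt ND$. Then $x^*\in Q$ by Lemma 1(b), and $|\nabla f|\le G$ on $Q$.

**Probes.** We need to estimate gradients with non-decreasing fair decisions. For each face $F$, fix a point $z^0_F$ in its relative interior. Fix $\rho>0$ so small that
$$z_F^j=z^0_F+\rho(\mathbf 1_{S_1}+\dots+\mathbf 1_{S_j})\in F$$
for all $F$ and $j$. Let $M$ bound $\|z^j_F-x\|_\infty$ over all $F$, all $j$ and all $x\in x^0+[0,D+1]^N$.

Take such an $x$ in $F$, a round number $k$, a scale $\theta\le1$ and a tolerance $r$. The routine $\mathrm{Probe}(F,x,k,\theta,r)$ plays each of the points
$$p^j=(1-\theta)x+\theta z^j_F+(2k-1)\theta M\mathbf 1,\qquad j=0,\dots,d,$$
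for $n$ periods, in this order. With $\bar y_j$ the average observation at $p^j$, it returns
$$\hat g=\sum_{j=1}^d\frac{\bar y_j-\bar y_{j-1}}{\theta\rho|S_j|}\,\mathbf 1_{S_j}\in V_F.$$
The points $p^j$ lie in $F$ and satisfy
$$x+2(k-1)\theta M\mathbf 1\le p^0\le\dots\le p^d\le x+2k\theta M\mathbf 1.\tag{4}$$

By the mean value theorem, $f(p^j)-f(p^{j-1})=\theta\rho\langle\nabla f(x'),\mathbf 1_{S_j}\rangle$ for some $x'$ with $|x'-x|\le2k\theta M\sqrt N$. Each $\bar y_j$ is within $2\sqrt{\log T/n}$ of $f(p^j)$, except with conditional probability $2T^{-2}$. So there is a constant $A\ge1$ such that, except with probability $2(N+1)T^{-2}$,
$$|\hat g-\nabla_Ff(x)|\le A\big(k\theta+\theta^{-1}\sqrt{\log T/n}\big).$$
We set $n=\lceil4A^2\log T/(\theta r)^2\rceil$ and use the routine only when $2Ak\theta\le r$. The right side is then at most $r$. We call a probe *accurate* if its error is at most $r$.

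The optima that remain plausible after a probe at $\ell\in F$ form the set
$$C(F,\ell,\hat g,r)=\{Y_F(\ell,g,H):|g-\hat g|\le r,\ H\in\mathcal H\}\cap\{y\in Q:y\ge\ell\}.$$

> **Algorithm 1: Cautious Envelope Ascent (CEA)**
>
> **Input:** $T$, and constants $\varepsilon$ and $K_0$.
>
> **Definitions:** $\theta=T^{-1/4}$, $K=\lceil K_0\log T\rceil$ and $r_{\min}=2AK\theta$. Initially $F=P$, $\ell=x^0$ and $r=G$.
>
> 1. **Explore:** For $k=1,\dots,K$, as long as $r\ge r_{\min}$, let $\hat g=\mathrm{Probe}(F,\ell,k,\theta,r)$.
>    - If $\varepsilon|\hat g|<r$, halve $r$.
>    - Otherwise let $C=C(F,\ell,\hat g,r)$. If $C\neq\emptyset$, replace $\ell$ by $\inf C$ and $F$ by the smallest face containing $C$.
> 2. **Exploit:** Play $\ell+2K\theta M\mathbf 1$ in all remaining periods.

**Theorem 1.** *CEA is FH. If $(P,\mathcal H)$ has no deadlock, then for every $x^0$ and $R$ there are $\varepsilon$ and $K_0$ such that, for every $f\in\mathcal F$, the regret of CEA is $O(\sqrt T\log^2T)$. The bound holds both in expectation and with probability at least $1-1/T$.*

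By Proposition 1(b), this covers smooth, strongly convex, submodular costs with any condition number, including separable ones.

Each round either halves the tolerance, discovers a binding constraint, or removes a fixed fraction of the distance to $x^*$. So there are $O(\log T)$ rounds, and the probes cause a permanent overshoot of only $O(\theta\log T)$. A round lasts about $(\theta r)^{-2}$ periods and costs about $r^2$ per period. The choice $\theta=T^{-1/4}$ balances $\theta^{-2}$ against $T\theta^2$. The main step is to turn the absence of deadlocks into a uniform rate of progress.

**Lemma 3.** *Suppose that there is no deadlock. Then there is $\varepsilon\in(0,1]$ with the following property. Let $F$ be a face, $\ell\in F$, $\hat g\in V_F$, $0<|\hat g|\le2G$ and $r\le\varepsilon|\hat g|$. If $C=C(F,\ell,\hat g,r)$ is nonempty, then either $C$ lies in a proper face of $F$, or $\|\inf C-\ell\|_\infty\ge\varepsilon|\hat g|$.*

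*Proof.* Suppose that there are counterexamples $(\ell_k,\hat g_k,C_k)$ with $\varepsilon_k\to0$. Let $t_k=1/|\hat g_k|\ge1/(2G)$. Passing to a subsequence, we may assume that $F$ is fixed and that $t_k\hat g_k\to g\in V_F$, where $|g|=1$.

For a face $F'\subseteq F$, let $\mathcal N(F')$ be the closed set of vectors $v$ such that every point of $F'$ minimizes $\langle v,\cdot\rangle$ over $F$. If one relative interior point of $F'$ is a minimizer, then $v\in\mathcal N(F')$.

*Passing to a limit.* For each $i$, choose $y^i_k=Y_F(\ell_k,g^i_k,H^i_k)\in C_k$ such that the vector $u^i_k=t_k(y^i_k-\ell_k)\ge0$ has $i$-th coordinate below $\varepsilon_k$. Then $t_kg^i_k\to g$, and $|u^i_k|\le2/\alpha$ by (2). Along a further subsequence, $u^i_k\to u^i$, $H^i_k\to H_i$, and $y^i_k$ lies in the relative interior of a fixed face $F_i\subseteq F$. Thus $u^i\ge0$ and $u^i_i=0$. By (1) and closedness, $g+H_iu^i\in\mathcal N(F_i)$.

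The set
$$\{(t,x,v^1,\dots,v^N):\ t\ge1/(2G),\ x\in tF,\ x+v^i\in tF_i\text{ for all }i\}$$
is a polyhedron, so its projection onto $(v^1,\dots,v^N)$ is closed. This projection contains $(u^1_k,\dots,u^N_k)$ for every $k$, and hence contains $(u^1,\dots,u^N)$. Take a corresponding pair $(t,x)$ and put $\ell=x/t$. By (1),
$$y^i:=\ell+u^i/t=Y_F(\ell,g/t,H_i).$$

*Case 1: every $u^i$ is nonzero.* By linear programming duality, $(g+H_iu^i)/t$ is a linear combination of the vectors $e_j-e_{j'}$ over the constraints $(j,j')$ tight at $y^i$. The coefficients can be taken non-negative, except on constraints that are tight on all of $F$. Let $a$ be the sum of $e_j-e_{j'}$ over these exceptional constraints. For large $\Lambda$, adding $\Lambda a$ makes all coefficients non-negative, for every $i$. Then $y^i=Y_P(\ell,g/t+\Lambda a,H_i)$ by (1). This is a deadlock, contrary to assumption.

*Case 2: some $u^i$ is zero.* Take any $y=Y_F(\ell_k,g',H')\in C_k$ and put $u=t_k(y-\ell_k)$. By (1),
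$$\langle t_kg'+H'u,\ u^i_k-u\rangle\ge0,\qquad\langle t_kg^i_k+H^i_ku^i_k,\ u-u^i_k\rangle\ge0 .$$
Adding these gives $\alpha|u-u^i_k|\le2\varepsilon_k+\beta|u^i_k|$. Since $u^i_k\to0$, it follows that $t_kg'+H'u\to g$, uniformly over $y\in C_k$.

The vector $t_kg'+H'u$ lies in $\mathcal N(F')$, where $F'$ is the face with $y$ in its relative interior. There are finitely many closed sets $\mathcal N(F')$, so some neighborhood of $g$ meets only those that contain $g$. Hence, for large $k$, every $y\in C_k$ minimizes $\langle g,\cdot\rangle$ over $F$. Since $0\ne g\in V_F$, these minimizers form a proper face of $F$. This contradicts the choice of $C_k$. ∎

*Proof of Theorem 1.* By Lemma 1(a), we always have $\ell\in F\cap Q$, and $\ell$ never decreases. Together with (4), this shows that CEA is FH and that its decisions stay in a bounded set.

Take $\varepsilon$ from Lemma 3. Per-period regret is non-negative, so for the analysis we may let Explore run to completion even if it passes period $T$. The probability that some probe is inaccurate is at most $2(N+1)KT^{-2}\le1/T$. That event contributes $O(1)$ to the expected regret. Assume from now on that all probes are accurate. By induction and Lemma 1(b), every set $C$ contains $x^*$. So $x^*\in F$ and $\ell\le x^*$ throughout.

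*Number of rounds.* Since $r_{\min}\ge\theta$, at most $1+\log_2(G/\theta)$ rounds halve $r$. At most $N$ rounds shrink $F$. In every other round, Lemma 3 shows that the non-increasing quantity $\Phi=\|x^*-\ell\|_1\le ND$ falls by at least $\varepsilon|\hat g|\ge r\ge\theta$. Before such a round, Lemma 1(b) gives $\Phi\le2\sqrt N|\hat g|/\alpha$. So the round starts with $\Phi\ge\theta$ and removes at least a fraction $\varepsilon\alpha/(2\sqrt N)$ of $\Phi$.

The total number of rounds is therefore $O(\log T)$, with a constant that does not depend on $K_0$. For $K_0$ large enough, Explore ends with $r<r_{\min}$.

*Size of the gradient.* We claim that $|\nabla_Ff(\ell)|=O(r)$ at all times. This is clear while $r=G$. If $r$ is halved in state $(F,\ell,r)$, then $|\nabla_Ff(\ell)|\le(1+1/\varepsilon)r$. Every later state $(F',\ell')$ has $V_{F'}\subseteq V_F$ and $\ell\le\ell'\le x^*$. Hence
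$$|\nabla_{F'}f(\ell')|\le|\nabla_Ff(\ell)|+\beta|x^*-\ell|\le(1+\kappa)(1+1/\varepsilon)r .$$
Applying this to the most recent halving proves the claim.

*Regret.* Each decision lies in the current face $F$, within $O(r_{\min})$ of $\ell$. By the claim and Lemma 1(b), its regret is $O(r^2+r_{\min}^2)$. A round therefore costs $O(nr^2)=O(\theta^{-2}\log T)$, and each period of Exploit costs $O(r_{\min}^2)$. The total is
$$O(K\theta^{-2}\log T+TK^2\theta^2)=O(\sqrt T\log^2T).\qquad∎$$

**Remark.** Proposition 2 and Theorem 1 give an exact dichotomy for any open convex set $\mathcal O$ of positive definite matrices. If no deadlock can be formed from matrices in $\mathcal O$, then every compact convex $\mathcal H\subset\mathcal O$ admits $\tilde O(\sqrt T)$ regret from every status quo. Otherwise, some such $\mathcal H$ forces linear regret from some status quo.

### 5.3. The condition-number threshold

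We now turn to the full class of smooth, strongly convex costs. We take $x^0$ in the interior of $P$. This holds, for example, if all groups start with the same decision and $s_{ij}>0$ for $i\ne j$.

**Theorem 2.** *Let $\mathcal H=\mathcal H_{\alpha,\beta}$, let $x^0$ be an interior point of $P$, and let $R>0$.*

1. *If $\kappa<\kappa_N$, then $\mathcal R_T$ and $\mathcal R^{\mathrm{hp}}_T$ are $\Omega(\sqrt T)$ and $O(\sqrt T\log^2T)$.*
2. *If $\kappa>\kappa_N$, then $\mathcal R_T$ and $\mathcal R^{\mathrm{hp}}_T$ are $\Theta(T)$.*
3. *If $\kappa=\kappa_N$, then $\mathcal R_T$ and $\mathcal R^{\mathrm{hp}}_T$ are $O(T^{7/9}(\log T)^{2/9})$. Moreover,*
$$\mathcal R^{\mathrm{hp}}_T=\Omega\big(T^{7/9}(\log T)^{-2/9}\big),\qquad\mathcal R_T=\Omega\big(T^{8/11}(\log T)^{-3/11}\big).$$

We prove the three cases in turn, leaving the lower bounds in part 3 to Section 5.4. We use the notation
$$\sigma=\sqrt N,\qquad b^i=\mathbf 1+\sigma e_i,\qquad B=|b^i|^2=2\langle b^i,\mathbf 1\rangle=2\sigma(\sigma+1),$$
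and the following standard change-of-measure bound.

**Lemma 4.** *Let $\tau$ be the first period in which the decision enters a given set, with $\tau=T+1$ if there is none. Let $E$ be an event determined by the decisions up to and including period $\min(\tau,T)$. For two costs $f,f'$, put $\Delta_t=f'(x^t)-f(x^t)$. If $\sum_{t<\tau}\Delta_t^2\le v\le1$ on $E$, then*
$$\mathbb P_{f'}(E)\ge e^{-3}\big(\mathbb P_f(E)-e^{-2/v}\big).$$

*Proof.* Under $f$, the likelihood ratio of the observations before $\tau$ is $\exp(X-\frac12\sum_{t<\tau}\Delta_t^2)$, where $X=\sum_{t<\tau}\Delta_t\xi_t$. The exponential martingale inequality gives $\mathbb P_f(E\cap\{X<-2\})\le e^{-2/v}$. On the rest of $E$, the ratio is at least $e^{-3}$. ∎

In the first two cases, let $z=x^0+\epsilon\mathbf 1$ with $0<\epsilon<R/(\alpha\sigma)$, and let $f_0(x)=\frac\alpha2|x-z|^2$. The point $z$ is interior to $P\cap\{x\ge x^0\}$.

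#### 5.3.1. Case: $\kappa<\kappa_N$.

The upper bound follows from Proposition 1(a) and Theorem 1.

The lower bound is the usual two-point argument (cf. Shamir, 2013). Let $w=(4\alpha^2T)^{-1/4}$ and $f'(x)=f_0(x)-2\alpha w(x_1-z_1)$. For large $T$, we have $f'\in\mathcal F$ and $x^*(f')=z+2we_1$. Every decision sequence satisfies
$$\mathrm{Regret}(f_0)+\mathrm{Regret}(f')\ge\alpha w^2T=\sqrt T/2.$$
On $E=\{\mathrm{Regret}(f_0)\le\sqrt T/4\}$, we have $\sum_t\Delta_t^2\le8\alpha w^2\,\mathrm{Regret}(f_0)\le1$. By Lemma 4 with $\tau=T+1$, either $\mathbb P_{f_0}(E)\le\frac12$ or $\mathbb P_{f'}(E)\ge e^{-3}(\frac12-e^{-2})$. In both cases, one of the two costs has regret at least $\sqrt T/4$ with constant probability. ∎

#### 5.3.2. Case: $\kappa>\kappa_N$.

For $0<h<\epsilon$, let $\bar x=z-h\mathbf 1$ and
$$f_i(x)=f_0(x)+\frac{\beta-\alpha}{2B}\langle b^i,x-\bar x\rangle_+^2,\qquad i=1,\dots,N.$$
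Each $f_i$ is $\alpha$-strongly convex and $\beta$-smooth. Since $b^i\ge0$, it agrees with $f_0$ on $\{x\le\bar x\}$, which is a neighborhood of $x^0$.

At $y^i=z-\frac h2(1-1/\kappa)b^i$ we have $\langle b^i,y^i-\bar x\rangle=hB/(2\kappa)$, and so $\nabla f_i(y^i)=0$. For small $h$, it follows that $f_i\in\mathcal F$ and $x^*(f_i)=y^i$. Finally,
$$\bar x_i-y^i_i=h\Big(\frac{\sigma+1}2\Big(1-\frac1\kappa\Big)-1\Big),$$
which is positive exactly when $\kappa>\kappa_N$. Apply Lemma 2, with $w$ the smaller of this number and $h$. ∎

**Remark.** This proof does not use noise. Linear regret persists even if the principal observes exact values and gradients.

#### 5.3.3. Case: $\kappa=\kappa_N$.

Now $q=1/\sigma$, and the ball in (3) can touch every coordinate hyperplane through $x$. The remedy is to overshoot the envelope deliberately by a small amount $W$.

Let $L\ge1$ be a large constant depending only on $N$, and set
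$$W=(\log T/T)^{1/9},\qquad K=\lceil2ND/W\rceil+1,\qquad r=\mu(1-q^2)W/4,\qquad\theta=r/(2AK).$$
Start with $\ell=x^0$. In round $k=1,\dots,K$, let $x=\ell+W\mathbf 1$, $\hat g=\mathrm{Probe}(P,x,k,\theta,r)$ and $c=c(x,\hat g)$, with $c(\cdot,\cdot)$ as in the proof of Proposition 1.

- If $|c|\le LW$, let $\hat y=\Pi(x-\hat g/\mu)$. Commit to $\hat y+(LW+2K\theta M)\mathbf 1$ for all remaining periods.
- Otherwise let $C=\{y\in P\cap Q:\ y\ge\ell,\ |y-x-c|\le q|c|+W/2\}$. If $C\ne\emptyset$, replace $\ell$ by $\inf C$.

If no commitment is made, repeat the last decision. This policy is FH by (4), Lemma 1(a) and $|\hat y-x|\le|c|$. Its decisions are bounded, so as before we may assume that all probes are accurate. Then $|c-c(x,\nabla f(x))|\le W/4$, and (3) gives
$$|x^*-x-c|\le q|c|+W/2.\tag{5}$$
Thus $x^*\in C$ and $\ell\le x^*$ throughout.

*Progress.* We show that $\|\inf C-\ell\|_\infty\ge W/2$ whenever $|c|>LW$. Choose $i$ with $|c_i|\ge|c|/\sigma=q|c|$. If $c_i>0$, then every $y\in C$ has $y_i\ge x_i-W/2=\ell_i+W/2$, as required.

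Suppose instead that $c_i<0$. For $y\in C$, the vector $v=y-x-c$ satisfies $v_i\ge q|c|-W$, because $y_i\ge\ell_i$. Therefore
$$\big|v-q|c|e_i\big|^2\le(q|c|+W/2)^2-2q|c|(q|c|-W)+q^2|c|^2\le4|c|W.$$
So $C$ has diameter at most $4\sqrt{|c|W}$, and $\|x^*-\inf C\|_\infty\le4\sqrt{|c|W}$. By (5), $\|x^*-\ell\|_\infty\ge q(1-q)|c|-2W$. The second bound exceeds the first by at least $W/2$ when $L$ is large.

Since $\|x^*-x^0\|_1\le ND$, the policy commits within $K$ rounds.

*Regret.* We have $\theta=\Theta(W^2)$, so the probes take $O(W^{-7}\log T)$ periods in total. Each period costs $O(1)$.

At commitment, $x$ and $\hat y$ are within $O(W)$ of $x^*$ by (5). The projection inequality $\langle\hat g+\mu(\hat y-x),x^*-\hat y\rangle\ge0$ gives
$$\langle\nabla f(x^*),\hat y-x^*\rangle\le\langle\nabla f(x^*)-\hat g-\mu(\hat y-x),\ \hat y-x^*\rangle=O(W^2).$$
The added multiple of $\mathbf 1$ is $O(W)$, and $\langle\nabla f(x^*),\mathbf 1\rangle=0$ because $P+\mathbb R\mathbf 1=P$. By smoothness, each remaining period costs $O(W^2)$. The total regret is
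$$O(W^{-7}\log T+TW^2)=O(T^{7/9}(\log T)^{2/9}).\qquad∎$$

### 5.4. Lower bounds on regret at the threshold

In the hard instance, group 1 starts at its optimal decision while the other groups have far to go. At each stage of their ascent, an alternative cost would make the next step an overshoot. The warning sign is a small change in the slope along coordinate 1, and it is invisible while $x_1$ stays at a particular level. A good policy can raise $x_1$ only slightly in total, so at most stages it has very little room to measure that slope.

**Proposition 3.** *In the setting of Theorem 2, let $\kappa=\kappa_N$. There is $\gamma\in(0,1)$ such that the following holds for all large $T$. Suppose that*
$$1/T\le w\le\gamma,\qquad0<W\le\gamma w,\qquad TW^4w^5\log T\le\gamma.$$
*Then for every policy there is $f\in\mathcal F$ with*
$$\mathbb P_f\big(\mathrm{Regret}(f)>\gamma TW^2\big)\ge\tfrac12\qquad\text{or}\qquad\mathbb P_f\big(\mathrm{Regret}(f)\ge\gamma Tw^2\big)\ge\gamma w.$$

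Taking $w=(T\log T)^{-1/9}$ and $W=\gamma w$ gives the lower bound on $\mathcal R^{\mathrm{hp}}_T$ in Theorem 2. Taking $w=(T\log T)^{-1/11}$ and $W=\gamma w^{3/2}$ gives the lower bound on $\mathcal R_T$.

*Proof.* Translate coordinates so that $x^0=0$. Fix $h>0$ such that $P$ contains the ball of radius $6\sigma h$ about $0$, and $6\sigma h\beta\le R$. An $\alpha$-strongly convex, $\beta$-smooth function then belongs to $\mathcal F$ whenever its unconstrained minimizer is non-negative and lies in this ball.

Let $a=\mathbf 1-\sigma e_1$. For $i\ge2$, direct calculation gives
$$\langle a,b^1\rangle=0,\qquad|a|^2=B-4\sigma,\qquad\langle a,b^i\rangle=\sigma^2,\qquad\langle b^1,b^i\rangle=\sigma^2+2\sigma<B.$$
Also $\kappa-1=2/(\sigma-1)$ and $(\kappa-1)(\sigma+1)=2\kappa$. The base cost is
$$f_0(x)=\tfrac12(x-y^0)^\top H_0(x-y^0),\qquad y^0=2h(\mathbf 1-e_1),\qquad H_0=\alpha I+\frac{\beta-\alpha}B\,b^1(b^1)^\top .$$
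It belongs to $\mathcal F$, and $H_0(\mathbf 1-e_1)=\alpha(1+1/\sigma)\mathbf 1$.

**Part A: An alternative cost can hide at every stage of the ascent.**

The two numbers
$$\rho_0=\frac{\sigma^2+3\sigma-2}{2\sigma(\sigma+1)},\qquad\rho_1=1-\frac2{\sigma(\sigma+1)}$$
lie in $(0,1)$. Fix $\delta>0$ so that $(1+\delta)\rho_0$ and $(1+\delta)\rho_1$ both lie in $[2\delta,1-2\delta]$. Put
$$\bar\nu=(1+\delta)\frac{\sigma-1}{2\sigma}\,w,\qquad\vartheta=(1+\delta)\frac{\sigma^2+3\sigma-2}2\,w .$$
For $i\ge2$, define
$$\psi(u)=\max\Big\{\langle p,u\rangle-\tfrac12|p|^2-2\sigma\nu^2-\vartheta\omega\ :\ p=-\lambda b^1+\nu a+\omega b^i,\ \ \lambda,\omega\ge0,\ \ 0\le\nu\le\bar\nu\Big\}.$$
The maximum is attained because $b^1$ and $b^i$ are linearly independent. The function $\psi$ is convex. So is
$$\tfrac12|u|^2-\psi(u)=\min\big\{\tfrac12|u-p|^2+2\sigma\nu^2+\vartheta\omega\big\},$$
as a partial minimum of a jointly convex function. Hence $\psi$ is $1$-smooth, and $\nabla\psi(u)$ equals the maximizing $p$.

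Take an anchor $z=\zeta e_1+\eta(\mathbf 1-e_1)$ with $\zeta\in[0,W]$ and $\eta\in[0,h]$. Define the $\alpha$-strongly convex, $\beta$-smooth cost
$$f_{z,i}(z+u)=f_0(z)+\langle\nabla f_0(z),u\rangle+\tfrac\alpha2|u|^2+(\beta-\alpha)\psi(u).$$
Replacing $\psi(u)$ by $\langle b^1,u\rangle^2/(2B)$ in this formula gives $f_0(z+u)$. We claim the following, for $\gamma$ small enough.

- **(A1)** If $|u_1|\le W$ and $u_j\le w$ for all $j\ge2$, then $|f_{z,i}(z+u)-f_0(z+u)|=O(w|u_1|)$. The difference is zero if, in addition, $u_j\le-w$ for all $j\ge2$.
- **(A2)** We have $f_{z,i}\in\mathcal F$ and $x^*_i(f_{z,i})\le\eta+(1-\delta)w$.

*Proof of (A1).* At $\omega=0$, the objective defining $\psi$ equals
$$-\lambda\langle b^1,u\rangle+\nu\langle a,u\rangle-\tfrac B2(\lambda^2+\nu^2).$$
The full objective is concave. So the choice $\lambda=\langle b^1,u\rangle_-/B$, $\nu=\langle a,u\rangle_+/B$, $\omega=0$ is optimal provided that
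$$\nu\le\bar\nu\qquad\text{and}\qquad\langle b^i,u-p\rangle\le\vartheta.\tag{6}$$

First let $u_1=0$, and put $s=\sum_{j\ge2}u_j\le(\sigma^2-1)w$. Then $\langle a,u\rangle=\langle b^1,u\rangle=s$, so $\nu\le\bar\nu/(1+\delta)$. Moreover,
$$\langle b^i,u-p\rangle=s+\sigma u_i+\frac{\sigma^2+2\sigma}B\,s_--\frac{\sigma^2}B\,s_+ .$$
This expression is increasing in $s$ and in $u_i$. At $s=(\sigma^2-1)w$ and $u_i=w$, it equals $\vartheta/(1+\delta)$. Both left sides in (6) are Lipschitz in $u_1$, with constants depending only on $N$. So (6) also holds for $|u_1|\le W\le\gamma w$ when $\gamma$ is small. It follows that
$$\psi(u)-\frac{\langle b^1,u\rangle^2}{2B}=\frac{\langle a,u\rangle_+^2-\langle b^1,u\rangle_+^2}{2B}.$$
The two positive parts are $O(w)$ and differ by at most $2\sigma|u_1|$. Both vanish if $u_j\le-w$ for all $j\ge2$ and $\gamma$ is small. This proves (A1).

*Proof of (A2).* We have $\nabla f_0(z)=-\alpha\Gamma\mathbf 1+\zeta H_0e_1$, where $\Gamma=(1+1/\sigma)(2h-\eta)\in[h,4h]$.

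First omit the term $\zeta H_0e_1$. Let $u$ be the resulting unconstrained minimizer, and let $(\lambda,\nu,\omega)$ attain $\psi(u)$. Stationarity gives $u=\Gamma\mathbf 1-(\kappa-1)p$. The optimality conditions for $\lambda$ and $\omega$ therefore read
$$\langle b^1,\Gamma\mathbf 1-\kappa p\rangle\ge0,\qquad\langle b^i,\Gamma\mathbf 1-\kappa p\rangle\le\vartheta,$$
with equality when $\lambda>0$ and $\omega>0$, respectively. For fixed $\nu$, these conditions characterize the maximizer of the strictly concave function $\langle p,\Gamma\mathbf 1\rangle-\frac\kappa2|p|^2-\vartheta\omega$ over $\lambda,\omega\ge0$. So they have a unique solution. For small $w$, that solution is
$$\lambda=0,\qquad\omega=\frac\Gamma{2\kappa}-\frac{\vartheta+\kappa\sigma^2\nu}{\kappa B}>0.$$
Indeed, the second condition then holds with equality, and the left side of the first is $\Gamma\sigma^2/2+O(w)>0$. Substituting gives
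$$u_i=\frac{2\vartheta}B+\frac{\sigma-2}{\sigma-1}\,\nu,\qquad\qquad u_j=\frac{\sigma\Gamma}{\sigma+1}+O(w)\quad(j\ne i).$$
At $\nu=0$ and $\nu=\bar\nu$, the value of $u_i$ is $(1+\delta)\rho_0w$ and $(1+\delta)\rho_1w$, respectively. Hence $u_i\in[2\delta w,(1-2\delta)w]$.

By strong convexity, restoring the term $\zeta H_0e_1$ moves $u$ by at most $\kappa W\le\delta w$. So the true minimizer $z+u$ is non-negative and has norm at most $6\sigma h$. Its $i$-th coordinate is at most $\eta+(1-\delta)w$. This proves (A2).

**Part B: A policy with low regret cannot check every stage.**

Suppose that the first alternative of the proposition fails for $f_0$. Then $E_0=\{\mathrm{Regret}(f_0)\le\gamma TW^2\}$ has probability at least $\frac12$ under $f_0$. Write $m(x)=\max_{j\ge2}x_j$. For small $\gamma$, Lemma 1(b) shows that on $E_0$:

- $x^t_1\le W$ for all $t\le T/2$;
- at most $TW^2\le T/2-1$ periods have $m(x^t)<h$.

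Let $J=\lfloor h/(2w)\rfloor$. For $k=1,\dots,J$, let $\tau_k$ be the first period with $m(x^t)\ge2kw$, and let
$$\mathcal T_k=\{t:\ 2(k-1)w\le m(x^t)<2kw\}.$$
By monotonicity, the $\mathcal T_k$ are disjoint intervals of time, possibly empty. On $E_0$, we have $\tau_k\le T/2$ for all $k$. The lengths of the intervals sum to at most $TW^2$, and the increases of $x_1$ over them sum to at most $W$. So at least $J/2$ of the intervals have both length at most $4TW^2/J$ and an increase of at most $4W/J$.

For $l\in\{0,\dots,J-1\}$ and $i\ge2$, let $E_{k,l,i}$ be the event that all of the following hold:

- $\tau_k\le T/2$ and $x^{\tau_k}_i\ge2kw$;
- $x^t_1\le W$ for all $t<\tau_k$;
- $|\mathcal T_k|\le4TW^2/J$, and $|x^t_1-lW/J|\le5W/J$ for all $t\in\mathcal T_k$.

This event is determined by the decisions up to period $\tau_k$. On $E_0$, at least $J/2$ of these events occur, and there are fewer than $NJ^2$ of them. Hence one of them, say $E=E_{k,l,i}$, has $\mathbb P_{f_0}(E)\ge1/(4NJ)$.

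Let $f'=f_{z,i}$, where the anchor $z$ has $\zeta=lW/J$ and $\eta=(2k-1)w$. On $E$, property (A1) applies to every period $t<\tau_k$. It shows that $\Delta_t=f'(x^t)-f_0(x^t)$ is $O(wW/J)$ for $t\in\mathcal T_k$ and zero otherwise. For small $\gamma$, therefore,
$$\sum_{t<\tau_k}\Delta_t^2=O\Big(\frac{TW^2}J\cdot\frac{w^2W^2}{J^2}\Big)=O(TW^4w^5)\le\frac1{\log T}.$$
Lemma 4 gives
$$\mathbb P_{f'}(E)\ge e^{-3}\Big(\frac1{4NJ}-\frac1{T^2}\Big)\ge\gamma w .$$
On $E$, property (A2) and monotonicity give $x^t_i\ge x^*_i(f')+\delta w$ for all $t\ge\tau_k$. Hence $\mathrm{Regret}(f')\ge\alpha\delta^2w^2T/4\ge\gamma Tw^2$ on $E$, which is the second alternative. ∎

## 6. Conclusion

Whether a principal can learn under fairness-in-hindsight depends on how the groups' costs interact. If the cost is submodular, cautious exploration loses only logarithmic factors. If nothing is known about the interaction beyond the condition number, learning is possible exactly up to $(\sqrt N+1)/(\sqrt N-1)$. This threshold tends to $1$ as the number of groups grows, so a principal serving many groups needs structural knowledge of the coupling.

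Several questions remain. At the threshold, our bounds on the exponent of expected regret, $8/11$ and $7/9$, do not match. For general $\mathcal H$, we have not classified the case in which every deadlock uses a matrix on the boundary of $\mathcal H$. Finally, the constant in Lemma 3 comes from a compactness argument, and we have not addressed the cost of computing the envelope. Efficient versions of CEA with explicit dependence on $N$ would be valuable.
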